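\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\newcommand{\Ltv}{\Lambda^{\mathrm{tv}}}
\newcommand{\e}[1]{\mathbf{e}_{#1}}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}
\title{The Linear Architectures for Which Fixed Modes\\ Decide Stabilization and Pole Placement}
\author{Claude}
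\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-mode theorem of Wang and Davison says that a finite-dimensional linear time-invariant (FDLTI) plant can be stabilized by a block diagonal FDLTI controller exactly when every mode that static block diagonal gains fail to move is stable. Alavian and Rotkowitz gave a constructive proof for arbitrary sparsity patterns. Many architectures, however, tie entries of the controller to one another, and are not sparsity patterns.

Here we confine the transfer matrix of the controller to an arbitrary constant real subspace $\cS$, and determine all $\cS$ for which the theorem is true. It holds for every plant if and only if $\cS y=\cS_1y$ for every real vector $y$, where $\cS_1$ is the span of the rank-one matrices in $\cS$. The non-fixed modes can then be placed exactly, by a controller whose order is their number. For every other $\cS$, there is a third-order plant without fixed modes that no FDLTI controller in $\cS$ stabilizes.

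For discrete-time plants and every $\cS$, we also give a necessary and sufficient condition, checkable by linear algebra, for stabilizability by linear time-varying controllers with impulse response in $\cS$. It shows that stability of the fixed modes is always sufficient once the controller may be periodic.
\end{abstract}

\section{Introduction}
We study the stabilization of a linear plant when the controller must obey linear constraints. In decentralized control these usually say that certain entries of the controller are zero. Other linear constraints are just as natural. A reciprocal device has a symmetric transfer matrix, a controller that sees only differences of measurements has zero row sums, a ring of interchangeable stations gives a circulant controller, and identical local units give repeated diagonal blocks. In each case the transfer matrix must take its values in a subspace $\cS$ of matrices, which we call a \emph{linear architecture}. Plants are finite-dimensional, linear and time-invariant (FDLTI) throughout, and so are controllers unless they are called time-varying or periodic.

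The classical theory begins with Wang and Davison~\cite{WD}, who treated block diagonal controllers. They called a mode \emph{fixed} if no admissible static gain moves it, and found that a stabilizing dynamic controller exists if and only if the fixed modes are stable. Corfmat and Morse~\cite{CM} obtained exact spectrum assignment, Anderson and Clements~\cite{AC} gave a rank test for fixed modes, and Davison and Chang~\cite{DC} covered plants with feedthrough. General sparsity patterns can be reduced to the diagonal case~\cite{PSS}. Alavian and Rotkowitz~\cite{AR} treated them directly, with a complete induction, pole placement to any accuracy, and a synthesis algorithm. More recently, Iwasaki and Taneja~\cite{IT} allowed stations joined by a network with communication dynamics.

Less is known once entries are tied together. Static pole placement with the gain in a subspace has been studied for generic plants over the complex numbers~\cite{KRW,HRW}. For dynamic stabilization of all plants, classical results settle two kinds of architecture, in opposite ways. If $\cS$ is spanned by rank-one matrices, their factors can be absorbed into the plant, and the diagonal theorem applies. If $\cS$ consists of repeated blocks, the problem contains simultaneous stabilization, where sign conditions on the real axis arise that fixed modes do not detect~\cite{YBL,VV}.

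We find the exact boundary between these two behaviors. Call $\cS$ \emph{locally rank-one} if $\cS y=\cS_1y$ for every real vector $y$, where $\cS_1$ is the span of the rank-one matrices in $\cS$. Theorem~\ref{thm:main} states that the fixed-mode criterion is valid for all plants if and only if $\cS$ is locally rank-one. This contains the main theorem of~\cite{AR}, and leaves no further constant subspace to which that theorem could be extended. The class is strictly larger than that of the subspaces spanned by rank-one matrices. Within it, the non-fixed modes can be placed exactly. Outside it, a plant with no fixed modes can have a closed-loop eigenvalue trapped in an arbitrarily short real interval, whatever the order of the controller.

We then show that time variation removes this obstruction. Time-varying stabilization is well understood for block diagonal controllers~\cite{AM,KO,GA}, for simultaneous stabilization~\cite{KPT}, and for their combination~\cite{UOK}. Theorem~\ref{thm:tv} gives one necessary and sufficient condition for every discrete-time plant and every linear architecture. It carries over to continuous-time plants under sufficiently fast sampled-data control. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:tv} are new. The known ingredients are credited where they are used.

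Section~\ref{sec:prelim} sets up architectures and fixed modes, and Section~\ref{sec:central} recalls two facts from centralized control. Section~\ref{sec:main} treats, in turn, the invariance of fixed modes, stabilization, and time-varying controllers. Section~\ref{sec:synth} contains an algorithm and examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\sigma$ stand for $s$ in continuous time and for $z$ in discrete time, and let $\e{i}$ be the $i$th unit vector. The plant $P$ has $n_u$ inputs, $n_y$ outputs, and a real realization $(A,B,C,D_P)$ of order $n\ge1$. A controller $K$ has a real realization $(A_K,B_K,C_K,D_K)$ of order $q\ge0$. Neither realization need be minimal. We write
\[
d_P(\sigma)\triangleq\det(\sigma I-A),\qquad d_K(\sigma)\triangleq\det(\sigma I-A_K).
\]
The loop is closed by $u=Ky$, and is always required to be well-posed, that is, $\det(I-D_PD_K)\ne0$. Its dynamics matrix is $\Acl(P,K)$, and its characteristic polynomial is $\chi(P,K)$.

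A \emph{linear architecture} is a subspace $\cS\subseteq\R^{n_u\times n_y}$. We call $K$ \emph{admissible}, and write $K\in\cS$, if $K(\sigma)\in\cS$ for all real $\sigma\notin\eig(A_K)$. Equivalently, all Markov parameters of $K$ lie in $\cS$.

\begin{defn}
The \emph{fixed polynomial} $f(P,\cS)$ is the monic greatest common divisor of the polynomials $\chi(P,D)$ over all well-posed static gains $D\in\cS$. Its roots form the set $\Lambda(P,\cS)$ of \emph{fixed modes}. The number of non-fixed modes is
\[
\nu(P,\cS)\triangleq n-\deg f(P,\cS).
\]
\end{defn}

For a sparsity pattern, $\Lambda(P,\cS)$ is the set of static fixed modes of~\cite{WD,AR}. We next define the architectures that the main result singles out.

\begin{defn}
Let $\cS_1$ be the span of the real rank-one matrices in $\cS$, with $\cS_1=\{0\}$ if there are none, and let $\cS y\triangleq\{Xy\mid X\in\cS\}$. We call $\cS$ \emph{locally rank-one} if
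\[
\cS y=\cS_1y\qquad\text{for all }y\in\R^{n_y}.
\]
\end{defn}

In the language of operator theory, this says that $\cS$ lies in the reflexive closure of $\cS_1$~\cite{Az}. We fix a basis of $\cS_1$ of the form
\[
E_i=\ell_ir_i^T,\qquad i=1,\dots,a,
\]
and set $L\triangleq[\ell_1\ \cdots\ \ell_a]$ and $R\triangleq[r_1\ \cdots\ r_a]$. Each $E_i$ is a scalar link, which reads $r_i^Ty$ and acts along $\ell_i$.

\begin{ex}\label{ex:good}
The following architectures are spanned by the indicated rank-one matrices, and so are locally rank-one:
\begin{itemize}
\item sparsity patterns, by $\e{i}\e{j}^T$;
\item sparsity patterns with zero row sums, by $\e{i}(\e{j}-\e{l})^T$;
\item Laplacians of an undirected graph with real edge weights, by $(\e{i}-\e{j})(\e{i}-\e{j})^T$;
\item symmetric matrices, by $vv^T$;
\item Hankel matrices, by $(t^{i+j})_{i,j}$ with $t\in\R$, and likewise Toeplitz matrices after reversing the columns.
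\end{itemize}
For an example with $\cS\ne\cS_1$, let $\cS$ be spanned by the symmetric $4\times4$ matrices and one invertible skew-symmetric matrix. The skew part of a rank-one matrix has rank at most two, so $\cS_1$ is the space of symmetric matrices. Since $\cS_1y=\R^4$ for $y\ne0$, this $\cS$ is locally rank-one.
\end{ex}

\begin{ex}\label{ex:bad}
A nonzero architecture with $\cS_1=\{0\}$ is not locally rank-one. This covers two or more identical diagonal blocks, skew-symmetric matrices, and tridiagonal Toeplitz matrices of size at least three.

Circulant matrices of size at least three are not locally rank-one either. A real circulant of rank one has a single nonzero Fourier coefficient, so its rows are constant or, in even size, alternating. Hence $\cS_1y=\{0\}$ for some $y\ne0$, whereas $I\in\cS$.
\end{ex}

Finally, $\Omega\subset\CC$ denotes the set of acceptable closed-loop eigenvalues. We assume only that $\Omega$ is nonempty, is closed under conjugation, and is disjoint from some real interval of positive length. The open left half-plane, the open unit disc, and the deadbeat set $\{0\}$ all qualify.

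\section{Centralized Results}\label{sec:central}
Two standard facts, neither of which involves a constraint, will be used repeatedly. For an $n_u\times n_y$ matrix $X$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(\sigma,X)&\triangleq\det\begin{bmatrix}\sigma I-A&-BX\\-C&I-D_PX\end{bmatrix}\\
&=d_P(\sigma)\det(I-P(\sigma)X).
\end{aligned}
\end{equation}
This is a polynomial in $\sigma$ and the entries of $X$. Its degree in $\sigma$ is $n$, with leading coefficient $\det(I-D_PX)$. The first fact is that $\Phi$ also describes dynamic feedback.

\begin{lem}\label{lem:det}
For every well-posed controller $K$,
\begin{equation}\label{eq:det}
\det(I-D_PD_K)\,\chi(P,K)=d_K(\sigma)\,\Phi(\sigma,K(\sigma)).
\end{equation}
\end{lem}
\begin{IEEEproof}
Compute the determinant of
\[
\begin{bmatrix}
\sigma I-A&0&-B&0\\0&\sigma I-A_K&0&-B_K\\0&-C_K&I&-D_K\\-C&0&-D_P&I
\end{bmatrix}
\]
by Schur complements. Eliminating the last two block rows and columns gives the left side, and eliminating the first two gives the right side.
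\end{IEEEproof}

The second fact is pole placement in a single loop.

\begin{lem}\label{lem:siso}
Let $\alpha,\beta\in\R[\sigma]$ be coprime, with $\deg\alpha=m\ge1$ and $\deg\beta\le m$, and let $\phi\in\R[\sigma]$ be monic of degree $2m$. There are $c,d\in\R[\sigma]$, with $\deg c<m$ and $d$ monic of degree $m$, such that $\alpha d-\beta c=\gamma\phi$, where $\gamma$ is the leading coefficient of $\alpha$.
\end{lem}
\begin{IEEEproof}
By coprimeness, choose $c$ of degree less than $m$ with $\beta c\equiv-\gamma\phi$ modulo $\alpha$. Set $d=(\gamma\phi+\beta c)/\alpha$. The numerator has leading term $\gamma\sigma^{2m}$, so $d$ is monic of degree $m$.
\end{IEEEproof}

\section{Main Result}\label{sec:main}
Section~\ref{sec:inv} shows that dynamics never remove the fixed polynomial, and that a locally rank-one $\cS$ has the same fixed polynomial as $\cS_1$. Section~\ref{sec:stab} places the remaining modes, constructs the obstruction for all other architectures, and assembles the classification. Section~\ref{sec:tv} deals with time-varying controllers.

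\subsection{Invariance of fixed modes}\label{sec:inv}
We begin by reading the fixed polynomial from $\Phi$. Let $X_1,\dots,X_b$ be a basis of $\cS$, and divide $\Phi(\sigma,\sum x_iX_i)$ by a monic polynomial in $\sigma$. The remainder is polynomial in $x$, so it vanishes identically if it vanishes on the dense set of well-posed gains. By~\eqref{eq:det}, $f(P,\cS)$ is therefore the largest monic factor that depends on $\sigma$ alone:
\begin{equation}\label{eq:content}
\Phi\Big(\sigma,\sum x_iX_i\Big)=f(P,\cS)\,\Psi(\sigma,x),
\end{equation}
where $\Psi\in\R[\sigma,x]$ has no nonconstant factor in $\R[\sigma]$.

It follows that the necessity half of the fixed-mode theorem holds for every architecture, with multiplicities. The shift of $A_K$ in the proof is also used in~\cite{AR}.

\begin{lem}\label{lem:inv}
For every linear architecture $\cS$ and every $K\in\cS$, the polynomial $f(P,\cS)$ divides $\chi(P,K)$.
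\end{lem}
\begin{IEEEproof}
Write $f=f(P,\cS)$ and $K(\sigma)=\sum k_i(\sigma)X_i$. The $k_i$ have poles only in $\eig(A_K)$. By~\eqref{eq:det} and~\eqref{eq:content}, $\chi(P,K)/f$ is a constant multiple of $d_K(\sigma)\Psi(\sigma,k(\sigma))$. If no root of $f$ lies in $\eig(A_K)$, this function has no pole at a root of $f$, and so $f$ divides $\chi(P,K)$.

In general, replace $A_K$ by $A_K+\epsilon I$. The resulting controller $K(\sigma-\epsilon)$ is admissible and well-posed, and the previous case applies for all small $\epsilon\ne0$. The remainder of the characteristic polynomial modulo $f$ is continuous in $\epsilon$, so it also vanishes at $\epsilon=0$.
\end{IEEEproof}

To compare $\cS$ with $\cS_1$ we need two lemmas. The first says that every element of a locally rank-one architecture is triangular in terms of the links, no matter how the links are ordered.

\begin{lem}\label{lem:tri}
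Let $\cS$ be locally rank-one, and let $\pi_1,\dots,\pi_a$ be integers. Every $X\in\cS$ can be written as $X=LZR^T$, where $Z\in\R^{a\times a}$ and $Z_{ij}=0$ whenever $\pi_i<\pi_j$.
\end{lem}
\begin{IEEEproof}
Relabel the links so that $\pi_1\le\dots\le\pi_a$. For $1\le j\le a+1$, let
\[
W_j\triangleq\{y\in\R^{n_y}\mid r_i^Ty=0\text{ for all }i<j\}.
\]
For $y\in W_j$ we have
\begin{equation}\label{eq:flag}
Xy\in\cS y=\cS_1y\subseteq\spn\{\ell_i\mid i\ge j\}.
\end{equation}
In particular, $X$ vanishes on $W_{a+1}$.

Let $\mathcal B$ be the set of $j$ for which $r_j\notin\spn\{r_i\mid i<j\}$. These $r_j$ are independent, so there are vectors $y_j$ with $r_i^Ty_j=\delta_{ij}$ for $i,j\in\mathcal B$. Every $r_i$ is a combination of the $r_l$ with $l\in\mathcal B$ and $l\le i$. Hence $y_j\in W_j$, and $y-\sum_{j\in\mathcal B}y_jr_j^Ty\in W_{a+1}$ for every $y$. It follows that
\[
X=\sum_{j\in\mathcal B}(Xy_j)\,r_j^T.
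\]
By~\eqref{eq:flag}, this is a combination of matrices $\ell_ir_j^T$ with $i\ge j$, and for these $\pi_i\ge\pi_j$.
\end{IEEEproof}

The second lemma says that a pole which no principal minor sees can be removed by diagonal scaling. Its main step also follows from the result of Lin and Sturmfels that cycle products are integral over the principal minors~\cite[Proposition~7]{LS}. We give a direct proof, which uses their idea of splitting two cycles into shorter ones.

\begin{lem}\label{lem:scale}
Let $H$ be an $a\times a$ matrix of rational functions, none of whose principal minors has a pole at $\lambda\in\CC$. Then there are integers $\pi_i$ such that no $(\sigma-\lambda)^{\pi_i-\pi_j}H_{ij}$ has a pole at $\lambda$.
\end{lem}
\begin{IEEEproof}
Form a directed graph with an edge $i\to j$ whenever $H_{ij}\not\equiv0$, loops included. Its weight $w_{ij}$ is the order of $H_{ij}$ at $\lambda$, which is negative for a pole. We claim that no cycle has negative weight.

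Suppose otherwise, and let $\mu<0$ be the least mean edge weight of a simple cycle. Among the simple cycles of mean $\mu$, choose one, $\cC$, with the fewest vertices, and let $V$ be its vertex set. Expand the principal minor on $V$ over permutations. Every nonzero term has order at least $\mu|V|$. Equality requires all cycles of the permutation to have mean $\mu$, and so, by the choice of $\cC$, requires a single cycle through all of $V$.

Suppose $\cC'\ne\cC$ is a second such cycle, and take an edge $i\to j$ of $\cC'$ that is not in $\cC$. With the path from $j$ to $i$ along $\cC$, it forms a cycle $\cC''$ on fewer than $|V|$ vertices. Remove the edges of $\cC''$ from the edges of $\cC$ and $\cC'$, counted with multiplicity. What remains has equal in-degree and out-degree at each vertex, and so splits into simple cycles. These cycles and $\cC''$ each have mean at least $\mu$, and together have mean $\mu$. Thus $\cC''$ has mean $\mu$, contrary to the choice of $\cC$.

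Exactly one term of the minor therefore has order $\mu|V|<0$, and all others have higher order. The minor then has a pole at $\lambda$, and this contradiction proves the claim.

Now let $\pi_j$ be the least weight of a walk ending at $j$, the empty walk included. By the claim, $\pi_j$ is a finite integer. For each edge $\pi_j\le\pi_i+w_{ij}$, which is the required inequality.
\end{IEEEproof}

The two lemmas fit together: the scaling that removes a pole from the plant creates none in a suitably triangular gain.

\begin{thm}\label{thm:same}
If $\cS$ is locally rank-one, then $f(P,\cS)=f(P,\cS_1)$ for every plant $P$.
\end{thm}
\begin{IEEEproof}
If $\cS_1=\{0\}$ then $\cS=\{0\}$, so assume $a\ge1$. Since $\cS_1\subseteq\cS$, the polynomial $f(P,\cS)$ divides $f(P,\cS_1)$.

Conversely, let $\lambda$ be a root of $f(P,\cS_1)$ of multiplicity $m$. There is a well-posed $D\in\cS_1$ for which $\Phi(\cdot,D)$ vanishes to order exactly $m$ at $\lambda$. Define
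\begin{equation}\label{eq:H}
H\triangleq R^T(I-PD)^{-1}PL.
\end{equation}
Factoring $I-PD$ out of the determinant in~\eqref{eq:Phi} gives, for every $Z\in\R^{a\times a}$,
\begin{equation}\label{eq:shift}
\Phi(\sigma,D+LZR^T)=\Phi(\sigma,D)\det(I-HZ).
\end{equation}

First take $Z=\diag(x)$. The gain on the left lies in $\cS_1$, so by~\eqref{eq:content} the left side vanishes to order at least $m$. Thus $\det(I-H\diag(x))$ has no pole at $\lambda$ for any real $x$. This determinant is affine in each $x_i$, and its coefficients are, up to sign, the principal minors of $H$. They are linear combinations of its values on $\{0,1\}^a$, so they have no pole at $\lambda$. Lemma~\ref{lem:scale} now gives $\Delta=\diag((\sigma-\lambda)^{\pi_i})$ such that $\Delta H\Delta^{-1}$ has no pole at $\lambda$.

Next take any $X\in\cS$, and write $X-D=LZR^T$ as in Lemma~\ref{lem:tri}, with these $\pi_i$. Then $\Delta Z\Delta^{-1}$ is a polynomial matrix, so
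\[
\det(I-HZ)=\det\big(I-(\Delta H\Delta^{-1})(\Delta Z\Delta^{-1})\big)
\]
has no pole at $\lambda$. By~\eqref{eq:shift}, $(\sigma-\lambda)^m$ divides $\Phi(\sigma,X)$. As $X$ was arbitrary, it divides $f(P,\cS)$.
\end{IEEEproof}

\subsection{Stabilization}\label{sec:stab}
We first place the modes that the links can move. This step is a form of the spectrum assignment theorem of Corfmat and Morse~\cite{CM}, applied to the plant $R^TPL$, and we do not claim it as new. We include a short proof by factorization, which covers feedthrough and repeated modes and assumes no connectivity.

\begin{prop}\label{prop:place}
Let $\cS$ be any linear architecture, and let $\nu=\nu(P,\cS_1)$. For every monic $\phi\in\R[\sigma]$ of degree $2\nu$, there is a controller $K\in\cS_1$ of order $\nu$ with $\chi(P,K)=f(P,\cS_1)\,\phi$.
\end{prop}
\begin{IEEEproof}
Let $F(\sigma,x)\triangleq\Phi(\sigma,\sum x_iE_i)$. Each $x_i$ multiplies a matrix of rank at most one in~\eqref{eq:Phi}, so $F$ has degree at most one in each $x_i$. Using~\eqref{eq:content}, factor
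\[
F=f(P,\cS_1)\,F_0(x)\,F_1(\sigma,x)\cdots F_\kappa(\sigma,x),
\]
where $F_1,\dots,F_\kappa$ are irreducible in $\R[\sigma,x]$ and involve both $\sigma$ and $x$. Degrees add under multiplication. Hence no $x_i$ occurs in two of $F_0,\dots,F_\kappa$, and the degrees $n_j\ge1$ of $F_1,\dots,F_\kappa$ in $\sigma$ sum to $\nu$.

For each $j\ge1$, choose a variable $x_{i_j}$ occurring in $F_j$, and let $G_j\triangleq-\partial F_j/\partial x_{i_j}$. This is nonzero and free of $x_{i_j}$, so $F_j$ does not divide it. By Gauss's lemma, $F_j$ and $G_j$ are coprime in $\R(x)[\sigma]$. Some combination of them with coefficients in $\R[\sigma,x]$ is therefore a nonzero polynomial $\rho_j(x)$.

Choose a real $x^0$ such that $D\triangleq\sum x_i^0E_i$ is well-posed and all $\rho_j(x^0)\ne0$. Almost every $x^0$ qualifies. Then $F(\cdot,x^0)$ has degree $n$, so $F_0(x^0)\ne0$ and $\alpha_j\triangleq F_j(\cdot,x^0)$ has degree $n_j$. The polynomial $\beta_j\triangleq G_j(\cdot,x^0)$ has degree at most $n_j$ and is coprime to $\alpha_j$.

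Having even degree, $\phi$ is a product of real quadratics, so $\phi=\prod\phi_j$ with $\phi_j$ real and monic of degree $2n_j$. Apply Lemma~\ref{lem:siso} to $\alpha_j,\beta_j,\phi_j$ to obtain $c_j,d_j$, and set
\begin{equation}\label{eq:K}
K=D+\sum_{j=1}^{\kappa}\ell_{i_j}\frac{c_j}{d_j}\,r_{i_j}^T.
\end{equation}
This controller lies in $\cS_1$ and has feedthrough $D$. Each term in the sum is one scalar filter, so $K$ has a realization of order $\nu$ with $d_K=\prod d_j$. Since $x_{i_j}$ occurs only in $F_j$,
\[
d_K\,\Phi(\sigma,K(\sigma))=f(P,\cS_1)\,F_0(x^0)\prod_j(\alpha_jd_j-\beta_jc_j).
\]
By~\eqref{eq:det}, $\chi(P,K)$ is a constant multiple of $f(P,\cS_1)\phi$, and both are monic.
\end{IEEEproof}

We turn to the architectures that are not locally rank-one. The parity argument of Youla, Bongiorno and Lu~\cite{YBL} forces the controller to have a real pole in a given interval. What we add is that, at such a pole, the controller can act on the characteristic polynomial of a single loop only through a matrix of rank one. We therefore choose a loop that $\cS$ can close but $\cS_1$ cannot.

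\begin{thm}\label{thm:trap}
Suppose that $\cS$ is not locally rank-one, and let $z_1<z_2$ be real. There is a strictly proper third-order plant $P$ with $\Lambda(P,\cS)=\varnothing$ such that, for every $K\in\cS$ of any order, $\Acl(P,K)$ has an eigenvalue in $[z_1,z_2]$.
\end{thm}
\begin{IEEEproof}
Choose $y_0$ with $\cS_1y_0\ne\cS y_0$, and a real vector $w$ orthogonal to $\cS_1y_0$ but not to $\cS y_0$. Pick $p\in(z_1,z_2)$, and let
\begin{equation}\label{eq:badP}
\begin{gathered}
\alpha=(\sigma-p)^3,\qquad\beta=(\sigma-z_1)(\sigma-z_2),\\
P=\frac{\beta}{\alpha}\,y_0w^T,
\end{gathered}
\end{equation}
realized with $d_P=\alpha$. Then $\Phi(\sigma,X)=\alpha-\beta\,w^TXy_0$. As $X$ ranges over $\cS$, the number $w^TXy_0$ takes every real value. Since $\alpha$ and $\beta$ are coprime, there are no fixed modes.

Let $K\in\cS$, and define the polynomial matrix
\[
Q(\sigma)\triangleq d_KK=C_K\adj(\sigma I-A_K)B_K+d_K(\sigma)D_K.
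\]
By continuity, $Q(\sigma)\in\cS$ for every real $\sigma$. By~\eqref{eq:det},
\begin{equation}\label{eq:trap}
\chi(P,K)=\alpha\,d_K-\beta\,w^TQ\,y_0.
\end{equation}
Suppose that $\chi(P,K)$ has no root in $[z_1,z_2]$. It then has the same sign at both endpoints, where it equals $\alpha d_K$. Since $\alpha$ has opposite signs at the endpoints, so does $d_K$. Hence $d_K(\lambda)=0$ for some $\lambda\in(z_1,z_2)$.

The adjugate of a singular matrix has rank at most one. Thus $Q(\lambda)$ is an element of $\cS$ of rank at most one, and lies in $\cS_1$. It follows that $w^TQ(\lambda)y_0=0$. Both terms of~\eqref{eq:trap} now vanish at $\lambda$, a contradiction.
\end{IEEEproof}

The classification follows by combining these results.

\begin{thm}\label{thm:main}
Let $\cS$ be a linear architecture. Let $\Omega\subset\CC$ be nonempty, closed under conjugation, and disjoint from some real interval of positive length. The following are equivalent.
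\begin{enumerate}
\item $\cS$ is locally rank-one.
\item For every plant $P$ and every monic $\phi\in\R[\sigma]$ of degree $2\nu(P,\cS)$, there is a $K\in\cS$ of order $\nu(P,\cS)$ with
\[
\chi(P,K)=f(P,\cS)\,\phi.
\]
\item For every plant $P$, there is a $K\in\cS$ with $\eig(\Acl(P,K))\subseteq\Omega$ if and only if $\Lambda(P,\cS)\subseteq\Omega$.
\item For every strictly proper third-order plant $P$ with no fixed modes, there is a $K\in\cS$ with $\eig(\Acl(P,K))\subseteq\Omega$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:same} and Proposition~\ref{prop:place} show that 1) implies 2). Given 2), the ``if'' part of 3) follows by taking $\phi$ to be a power of $(\sigma-\omega)(\sigma-\bar\omega)$ with $\omega\in\Omega$, and the ``only if'' part is Lemma~\ref{lem:inv}. Statement 4) is a special case of 3). Finally, 4) implies 1) by Theorem~\ref{thm:trap}, with $[z_1,z_2]$ disjoint from $\Omega$.
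\end{IEEEproof}

\begin{rem}
The theorem does not depend on how the constraint is implemented. The obstruction holds for every realization of an admissible transfer matrix, while the controller~\eqref{eq:K} uses a separate scalar filter on each dynamic link.
\end{rem}

\begin{rem}
For every nonzero $\cS$, the order in 2) is within one of the best possible bound in terms of $\nu$. Take $P=y_0w^T/s^n$ with $w^T\cS y_0\ne\{0\}$, so that $\nu=n$. As in~\eqref{eq:trap}, $\chi(P,K)$ is $s^nd_K$ minus a polynomial of degree at most $q$. If $q<n-1$, it has no term in $s^{n-1}$, and so is not Hurwitz.
\end{rem}

\subsection{Time-varying controllers}\label{sec:tv}
Now let $\cS$ be any linear architecture, and let the plant be
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+D_Pu(t).
\]
An \emph{admissible time-varying controller} is a law
\[
u(t)=\sum_{\tau=0}^{t}K(t,\tau)\,y(\tau),\qquad K(t,\tau)\in\cS,
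\]
with every $I-D_PK(t,t)$ invertible. We call it \emph{block-periodic} with period $N$ if $K(t+N,\tau+N)=K(t,\tau)$, and if $K(t,\tau)=0$ unless $lN\le\tau<t<(l+1)N$ for some integer $l$.

In closed loop, write
\[
x(t)=T(t)x(0),\quad y(t)=Y(t)x(0),\quad u(t)=U(t)x(0).
\]
A block-periodic controller is realized by a finite buffer that is cleared once per period. Its closed loop, buffer included, is therefore exponentially stable exactly when $T(N)$ has spectral radius less than one.

We first identify the modes that remain fixed in this larger class. Let $M_0\triangleq D_P$ and $M_j\triangleq CA^{j-1}B$ for $j\ge1$. By the Cayley--Hamilton theorem, every $M_j$ lies in the span of $M_0,\dots,M_n$. Let $\cY$ be the smallest subspace of $\R^{n_y\times n}$ that contains all $CA^j$, $j\ge0$, and is closed under
\[
Y\mapsto M_jXY,\qquad 0\le j\le n,\quad X\in\cS.
\]
Then define
\[
\cJ\triangleq\spn\{A^jBXY\mid 0\le j<n,\ X\in\cS,\ Y\in\cY\}.
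\]
The space $\cY$ is spanned by products $M_{j_1}X_1\cdots M_{j_k}X_kCA^j$ with $k\ge0$ and $X_i\in\cS$. This gives $\cY A\subseteq\cY$ and $\cY\cJ\subseteq\cY$. Hence $\cJ A$ and $\cJ\cJ$ lie in $\cJ$, as does $A\cJ$ by Cayley--Hamilton. So $\cA\triangleq\R[A]+\cJ$ is an algebra, and $\cJ$ is a two-sided ideal in it.

\begin{defn}
Let $\psi$ be the monic real polynomial of least degree with $\psi(A)\in\cJ$. Its roots form the set $\Ltv(P,\cS)$ of \emph{time-varying fixed modes}.
\end{defn}

The polynomials $p$ with $p(A)\in\cJ$ form an ideal containing $d_P$, and $\psi$ generates it. Thus $\cA/\cJ\cong\R[\sigma]/(\psi)$, and
\begin{equation}\label{eq:char}
\Ltv(P,\cS)=\{\theta(A)\mid\theta(\cJ)=0\},
\end{equation}
where $\theta$ ranges over the unital real algebra homomorphisms $\cA\to\CC$. Given a basis of $\cS$, one finds $\cY$ by enlarging a basis at most $nn_y$ times. Gaussian elimination then yields $\cJ$ and $\psi$, with polynomially many arithmetic operations in all.

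The next proposition describes all transition matrices that the architecture can achieve over a long enough horizon. Its proof uses signaling through the plant, an idea that goes back at least to~\cite{KHY}. Here the plant is used to multiply admissible gains together.

\begin{prop}\label{prop:trans}
Let $N_0\triangleq2n+n(n+1)n_y$.
\begin{enumerate}
\item Every admissible time-varying controller gives $T(t)\in A^t+\cJ$ for all $t$.
\item For $N\ge N_0$, every matrix in $A^N+\cJ$ is $T(N)$ for some admissible block-periodic controller of period $N$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For part 1), we show by induction that $Y(t)\in\cY$. We have
\begin{multline*}
(I-D_PK(t,t))Y(t)=CA^t\\
+\sum_{\tau<t}\big(M_{t-\tau}U(\tau)+M_0K(t,\tau)Y(\tau)\big),
\end{multline*}
and the right side lies in $\cY$ by the inductive hypothesis. Left multiplication by $I-D_PK(t,t)$ maps $\cY$ injectively into itself, and hence onto itself. So $Y(t)\in\cY$, and
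\[
T(t)-A^t=\sum_{\tau<t}A^{t-1-\tau}BU(\tau)\in\cJ.
\]

For part 2), let $\mathcal R_t\triangleq\spn\{Y(\tau)\mid\tau<t\}\subseteq\cY$. We may choose $U(t)$ to be any sum of products $XY$ with $X\in\cS$ and $Y\in\mathcal R_t$, since such a sum has the form $\sum_{\tau<t}K(t,\tau)Y(\tau)$ with $K(t,\tau)\in\cS$. We construct one period in three stages.

First, set $U(t)=0$ for $t<n$. Then $T(n)=A^n$, and $\mathcal R_n$ contains every $CA^j$.

Second, suppose that at some time $t_0\ge n$ we have $T(t_0)=A^{t_0}$ and $\mathcal R_{t_0}\ne\cY$. By the minimality of $\cY$, there are $Y\in\mathcal R_{t_0}$ and $X\in\cS$ such that $M_jXY\notin\mathcal R_{t_0}$ for some $j\le n$. Write $d_P=\sum_{i=0}^n\gamma_i\sigma^{n-i}$, with $\gamma_0=1$, and apply
\[
U(t_0+i)=\gamma_iXY,\qquad i=0,\dots,n.
\]
This input adds $d_P(A)BXY=0$ to $T(t_0+n+1)$, which therefore equals $A^{t_0+n+1}$. In the meantime,
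\[
Y(t_0+j)-CA^{t_0+j}=\sum_{i=0}^{j}\gamma_iM_{j-i}XY,\quad 0\le j\le n.
\]
These equations are triangular with unit diagonal, and every $CA^{t_0+j}$ lies in $\mathcal R_n$. Hence all $M_jXY$ lie in $\mathcal R_{t_0+n+1}$, and the dimension has grown. After at most $nn_y$ such rounds, we reach a time $t_1\le N-n$ with $\mathcal R_{t_1}=\cY$ and $T(t_1)=A^{t_1}$.

Third, write a given $J\in\cJ$ as $\sum_{j<n}A^jBU_j$, where each $U_j$ is a sum of products $XY$ with $X\in\cS$ and $Y\in\cY$. Set $U(t)=0$ for $t_1\le t<N-n$, and $U(N-1-j)=U_j$ for $0\le j<n$. Then $T(N)=A^N+J$. Repeating these gains in every period gives the controller.
\end{IEEEproof}

This yields a fixed-mode theorem with no condition on the architecture.

\begin{thm}\label{thm:tv}
For every discrete-time plant $P$ and every linear architecture $\cS$, we have $\Ltv(P,\cS)\subseteq\Lambda(P,\cS)$, and the following are equivalent.
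\begin{enumerate}
\item Some admissible time-varying controller gives $x(t)\to0$ for every $x(0)$.
\item Some admissible block-periodic controller makes the closed loop exponentially stable.
\item $\Ltv(P,\cS)$ lies in the open unit disc.
\end{enumerate}
Moreover, for every $N\ge N_0$, some admissible block-periodic controller of period $N$ achieves
\begin{equation}\label{eq:floq}
\eig(T(N))\subseteq\{0\}\cup\{\lambda^N\mid\lambda\in\Ltv(P,\cS)\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\lambda=\theta(A)$ be as in~\eqref{eq:char}. By Proposition~\ref{prop:trans}, every admissible controller gives $\theta(T(t))=\lambda^t$. Applying $\theta$ to the Cayley--Hamilton identity for $T(t)$ shows that $\lambda^t\in\eig(T(t))$. Thus 1) implies 3). For a static gain $D\in\cS$ we have $T(1)=\Acl(P,D)$, so $\lambda\in\Lambda(P,\cS)$.

To obtain~\eqref{eq:floq}, let $g$ be the real monic factor of $d_P$ that collects the roots of $d_P$ which are not roots of $\psi$. By the Chinese remainder theorem, there is a real polynomial $p$ with $p\equiv\sigma^N$ modulo $\psi$ and $p\equiv0$ modulo $g$. Then $p(A)\in A^N+\cJ$, so Proposition~\ref{prop:trans} gives a controller with $T(N)=p(A)$. The eigenvalues of $p(A)$ are the numbers $p(\lambda)$ for $\lambda\in\eig(A)$, which proves~\eqref{eq:floq}. Hence 3) implies 2), and 2) clearly implies 1).
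\end{IEEEproof}

The set $\Ltv(P,\cS)$ and its inclusion in $\Lambda(P,\cS)$ depend only on the matrices of the plant, so they also make sense in continuous time.

\begin{cor}\label{cor:ct}
Let $P$ be a continuous-time plant, and $\cS$ any linear architecture. For all sufficiently small $h>0$, $P$ can be exponentially stabilized by an admissible block-periodic controller, acting through a sampler and zero-order hold of period $h$, if and only if $\Ltv(P,\cS)$ lies in the open left half-plane. In particular, this is possible whenever the fixed modes lie there.
\end{cor}
\begin{IEEEproof}
The sampled plant is $(e^{Ah},\Theta B,C,D_P)$, with $\Theta=\int_0^he^{At}dt$. For small $h$, the logarithm series gives $\R[e^{Ah}]=\R[A]$, and $\Theta$ is an invertible element of this algebra. The spaces $\cY$, $\cJ$ and $\cA$ depend on $A$ and $B$ only through $\R[A]$ and $\R[A]B$, so sampling does not change them. By~\eqref{eq:char}, the time-varying fixed modes of the sampled plant are the numbers $\theta(e^{Ah})=e^{\lambda h}$ with $\lambda\in\Ltv(P,\cS)$. Now apply Theorem~\ref{thm:tv}, noting that the state between samples is a uniformly bounded linear function of the last sampled state and input.
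\end{IEEEproof}

\section{Synthesis and Numerical Examples}\label{sec:synth}
The proof of Proposition~\ref{prop:place} factors a polynomial in many variables, but the synthesis need not do so. By~\eqref{eq:shift}, the transfer function $H_{ii}$ seen by link $i$ equals $-(\partial F/\partial x_i)/F$ at $x^0$. If $x_i$ occurs in $F_j$ with $j\ge1$, this is $-(\partial F_j/\partial x_i)/F_j$. Otherwise it is constant in $\sigma$.

The coprimeness argument of that proof applies to each such pair $F_j$, $\partial F_j/\partial x_i$, and to each pair of distinct factors $F_j,F_l$. So for almost every $D\in\cS_1$, the nonconstant denominators of the $H_{ii}$ are, up to scale and repetition, the pairwise coprime polynomials $F_j(\cdot,x^0)$. Algorithm~\ref{alg} keeps one link for each of them. If $D$ is drawn from a distribution with a density on $\cS_1$, it succeeds with probability one in exact arithmetic. Unlike the recursion in~\cite{AR}, it designs all of the loops independently.

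\begin{algorithm}[t]
\caption{Exact pole placement for locally rank-one $\cS$}\label{alg}
\begin{algorithmic}
\REQUIRE Plant $P$, basis $E_i=\ell_ir_i^T$ of $\cS_1$, real monic $\phi$ of degree $2\nu(P,\cS)$
\ENSURE $K\in\cS$ with $\chi(P,K)=f(P,\cS)\phi$
\STATE Draw $D\in\cS_1$ at random, and form $H$ as in~\eqref{eq:H}
\STATE Write each $H_{ii}=\beta_i/\alpha_i$ in lowest terms, with $\alpha_i$ monic
\STATE $\mathcal I\leftarrow\varnothing$
\FOR{each $i$, in order of decreasing $\deg\alpha_i$}
\IF{$\alpha_i$ is nonconstant and coprime to all $\alpha_l$, $l\in\mathcal I$}
\STATE $\mathcal I\leftarrow\mathcal I\cup\{i\}$
\ENDIF
\ENDFOR
\STATE Split $\phi=\prod_{i\in\mathcal I}\phi_i$, real and monic, $\deg\phi_i=2\deg\alpha_i$
\STATE For $i\in\mathcal I$, solve $\alpha_id_i-\beta_ic_i=\phi_i$ as in Lemma~\ref{lem:siso}
\RETURN $K=D+\sum_{i\in\mathcal I}(c_i/d_i)E_i$
\end{algorithmic}
\end{algorithm}

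\begin{ex}
Let $A=\diag(1,1,0)$, $B=C=I$ and $D_P=0$. Let $\cS$ be the Laplacians of a path on three nodes, with links
\[
E_i=(\e{i}-\e{i+1})(\e{i}-\e{i+1})^T,\qquad i=1,2.
\]
No entry of this controller can be changed on its own. We find
\begin{multline*}
F(s,x)=s(s-1)^2-2x_1s(s-1)\\
-x_2(s-1)(2s-1)+x_1x_2(3s-2),
\end{multline*}
so there are no fixed modes. Since $F(1,x)=x_1x_2$, both links are needed. Choosing $D=-E_1$ gives
\[
H_{11}=\frac{2}{s+1},\qquad H_{22}=\frac{2s^2-1}{s^3-s},
\]
and the algorithm keeps the second link. For $\phi=(s+2)^6$ it returns
\[
K(s)=-E_1+\frac{-429s^2-364s+64}{s^3+12s^2-797s-556}\,E_2,
\]
which puts all six closed-loop eigenvalues at $-2$.
\end{ex}

\begin{ex}
Let $\cS$ be the $3\times3$ circulant matrices, and in~\eqref{eq:badP} take
\[
P=\frac{(\sigma-1)(\sigma-3)}{(\sigma-2)^3}\,(\e{1}-\e{2})(\e{1}-\e{2})^T.
\]
Here $\cS_1$ is spanned by the all-ones matrix, which annihilates $\e{1}-\e{2}$. Every nonzero multiple of $I$ moves all three modes. Yet every circulant FDLTI controller leaves a closed-loop eigenvalue in $[1,3]$, and so fails to stabilize in either time domain. In discrete time, Theorem~\ref{thm:tv} gives a periodic circulant controller that brings the state to zero in one period.
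\end{ex}

\begin{ex}
Let $\cS$ be the $3\times3$ skew-symmetric matrices, with $A=2I$, $B=C=I$ and $D_P=0$. Every matrix in $\cS$ is singular, so $2$ is a fixed mode. However, $\cJ$ contains all products of two matrices in $\cS$, and the squares of the three matrices $\e{i}\e{j}^T-\e{j}\e{i}^T$, $i<j$, sum to $-2I$. Hence $\psi=1$, and a periodic skew-symmetric controller stabilizes the plant.
\end{ex}

\section{Conclusion}\label{sec:conc}
Among constant linear constraints on an FDLTI controller, the fixed-mode theorem holds for all plants precisely for the locally rank-one architectures, and these also allow exact pole placement. Every other architecture fails on a third-order plant with no fixed modes. With linear time-varying controllers in discrete time, a computable subset of the fixed modes decides stabilizability for every architecture, and periodic controllers suffice.

Two questions are not answered here. We give no efficient test for whether a subspace, presented by an arbitrary basis, is locally rank-one. We also do not characterize the individual plants that FDLTI controllers can stabilize when $\cS$ is not locally rank-one. For those, our results show that stability of $\Lambda(P,\cS)$ is necessary and that stability of $\Lambda(P,\cS_1)$ is sufficient.

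\end{document}
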